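# Lossless rank-based estimation of the latent correlation matrix in transelliptical distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-based estimators of the latent correlation matrix of a transelliptical distribution are known to match Gaussian rates of convergence up to constant or logarithmic factors. In high dimensions such factors matter, since they determine the limiting spectrum and the point at which principal component analysis fails. We ask whether ranks have to lose anything at all. We construct a polynomial-time rank-based estimator that uses neither the marginal transformations nor the elliptical generator. Suppose that the latent matrix has bounded spectral norm and that the dimension is proportional to the sample size $n$. The estimator is then within $o_P(1)$, in spectral norm, of a Gaussian sample covariance matrix with $(1-o_P(1))n$ degrees of freedom. We also determine exactly when this is possible: a typical radial variable must have an unboundedly growing number of others within a constant factor of it. Under the restricted spectral norm, the estimator agrees to first order with the sample correlation matrix of the unobserved Gaussian data, even in exponentially large dimension. No moment condition is used.

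## 1. Introduction

Most of high dimensional multivariate analysis starts from a sample covariance or correlation matrix. For Gaussian data this matrix is understood precisely. When the ratio of the dimension $d$ to the sample size $n$ tends to $y$, its spectrum follows the Marchenko–Pastur law, and a principal component becomes visible once its strength exceeds $\sqrt y$ [1, 2, 16].

The transelliptical family departs from the Gaussian in two ways. Each observation is multiplied by a random radius with an arbitrary law, and each coordinate then passes through an unknown increasing function. Han and Liu [11] studied the sine transform $\hat\Sigma$ of the Kendall's tau matrix as an estimator of the latent correlation matrix $\Sigma$. For bounded $\|\Sigma\|_2$ they proved
$$
\|\hat\Sigma-\Sigma\|_2=O_P\Big(\sqrt{\tfrac{d\log d}{n}}\Big),\qquad \|\hat\Sigma-\Sigma\|_{2,s}=O_P\Big(\sqrt{\tfrac{s\log d}{n}}\Big),
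$$
whenever these rates tend to zero. The second bound needs a sign sub-Gaussian condition. Their broader thesis was that ranks retain Gaussian efficiency in a much larger model.

Rates cannot settle that thesis. Kendall's tau has a different limiting spectrum from the sample covariance matrix even for independent Gaussian coordinates [3]. With random radii, the limiting spectrum of Spearman's matrix depends on the radial law [7]. The difficulty is that the two nuisances interfere. Ranking within columns removes the transformations but not the radii, while normalizing rows removes the radii only if the transformations are known.

This paper shows that in high dimensions both can be removed at no first-order cost. First, we construct a rank-based estimator $\tilde\Sigma$ such that, for $d\asymp n$,
$$
\|\tilde\Sigma-S^*\|_2=o_P(1),
$$
where $S^*$ is a normalized Wishart matrix with scale $\Sigma$ and $(1-o_P(1))n$ degrees of freedom. The Gaussian limiting spectrum, error constants and PCA threshold therefore hold, for example, for a Cauchy copula with unknown margins.

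Secondly, we give a necessary and sufficient condition on the radial law for any rank-based estimator to have this property. The condition is very weak. When it fails badly, at most a fraction $4/\pi^2$ of the sample size can be retained.

Thirdly, under the restricted spectral norm we prove
$$
\|\tilde\Sigma-\hat R\|_{2,s}=o_P\Big(\sqrt{\tfrac{s\log(ed/s)}{n}}\Big),
$$
where $\hat R$ is the sample correlation matrix of the latent Gaussian data.

The construction rests on one observation. Given three observations, count how often each is the middle one across the coordinates. These counts determine the ratios of the three radii. Observations can therefore be sorted into groups of nearly equal radius, and within a group the copula is nearly Gaussian.

### 1.1. Discussion of related work

Spectral rates for Kendall's tau were also obtained by Wegkamp and Zhao [19]. Mitra and Zhang [15] sharpened the rates for Gaussian copulas, and Barber and Kolar [4] proved the sparse rate for well-conditioned transelliptical laws. These results compare orders of magnitude.

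Comparisons with the Gaussian oracle itself are known when only one nuisance is present. Without marginal transformations, Zhang, Cheng and Singer [20] showed that Tyler's estimator is close to a Gaussian sample covariance matrix in spectral norm. For Gaussian copulas, normal scores are efficient in the bivariate case [13]. In high dimensions they are close to the oracle in spectral norm (Karamikabir and Arashi [12]) and in supremum norm (Zhao [21]). Karamikabir and Arashi list the random radius as a limitation of their result. We treat both nuisances together and prove a converse.

Several tools are borrowed. Our grouping rule is an instance of the exponential mechanism of McSherry and Talwar [14]. Dependence between coordinates is handled by a spherical Brascamp–Lieb inequality [5]. Treating large and small coordinates of test vectors separately is in the spirit of [10].

### 1.2. Notation system

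We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For symmetric $Q$, the restricted spectral norm is $\|Q\|_{2,s}=\max_{|J|\le s}\|Q_{JJ}\|_2$, which is the quantity controlled in the proofs of [11]. We set $\operatorname{corr}(Q)=\operatorname{diag}(Q)^{-1/2}Q\operatorname{diag}(Q)^{-1/2}$. The $j$th column of a matrix $W$ is $W_{*j}$.

The standard normal distribution function and density are $\Phi$ and $\varphi$. The Orlicz norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. Standard facts on these norms and on nets can be found in [18].

Limits are taken as $n\to\infty$, and every part of the model may depend on $n$. A constant $\Lambda\ge2$ is fixed. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\Lambda$.

### 1.3. Paper organization

Section 2 presents the model and the estimator. Sections 3 and 4 treat the spectral norm and the restricted spectral norm. Section 5 contains the proofs, and Section 6 discusses what remains open.

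## 2. Preliminaries and background overview

### 2.1. Transelliptical distribution family

**Definition 2.1** (see [11]). Let $\Sigma=AA^T$ be a correlation matrix of rank $q$, with $A\in\mathbb R^{d\times q}$. We write $X\sim TE_d(\Sigma,\xi;f_1,\dots,f_d)$ if the $f_j$ are strictly increasing and $(f_1(X_1),\dots,f_d(X_d))^T$ has the law of $\xi AU$. Here $U$ is uniform on the unit sphere of $\mathbb R^q$, and the radius $\xi>0$ is independent of $U$.

We realize the independent observations $x_1,\dots,x_n$, also called rows, through pairs $(\xi_i,U_i)$. Put
$$
W_i=\sqrt q\,AU_i,\qquad Z_i=\chi_iW_i,
$$
where the $\chi_i>0$ are further independent variables and $q\chi_i^2$ is chi-square with $q$ degrees of freedom. The $Z_i$ are independent $N_d(0,\Sigma)$ vectors. We call them the *latent Gaussian sample*.

An estimator is *rank-based* if it depends only on the ranks within each column and on independent randomization. Only one feature of the radial law will matter.

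**Definition 2.2.** Let $\xi'$ be an independent copy of $\xi$, and put
$$
\nu(u)=n\,\mathbb P\big(|\log(\xi'/\xi)|\le u\mid\xi\big).
$$
The random variable $\nu=\nu(1)$ is the *crowding number*.

Thus $\nu$ is the expected number of radii within a factor $e$ of a typical one. If $\log\xi-t_n=O_P(L_n)$ for some constants $t_n$ and $L_n\ge1$, then $n/\nu=O_P(L_n)$ by Lemma A.2. One may take $L_n=1$ for the Gaussian, multivariate $t$ and Cauchy laws, and for every Gaussian scale mixture with a fixed mixing law.

### 2.2. Latent correlation matrix estimation

Let $g_1,g_2,g_3$ be independent standard normal variables. For fixed radii, let $\theta_l$ be the probability that $\xi_lg_l$ is the middle one of $\xi_1g_1,\xi_2g_2,\xi_3g_3$. The bivariate normal orthant formula gives
$$
\cos(\pi\theta_1)=\frac{\xi_1^2}{\{(\xi_1^2+\xi_2^2)(\xi_1^2+\xi_3^2)\}^{1/2}},
$$
and hence
$$
\cot(\pi\theta_l)=\frac{\xi_l^2}{(\xi_1^2\xi_2^2+\xi_1^2\xi_3^2+\xi_2^2\xi_3^2)^{1/2}},\qquad l=1,2,3. \tag{2.1}
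$$
So $\theta=(\theta_1,\theta_2,\theta_3)$ is near $\theta^0=(\frac13,\frac13,\frac13)$ exactly when the three radii are nearly equal.

The estimator has one integer tuning parameter $m$. Set
$$
M=\lceil m\log m\rceil,\qquad k=\Big\lceil\frac{n}{m\log^2m}\Big\rceil,\qquad \delta=m^{-1/4},\qquad \sigma=\frac{\delta}{10\log n}.
$$

1. **Matching.** Call rows $1,\dots,k$ anchors. For $i>k$ and $a<a'\le k$, let $\hat\theta_{iaa'}\in\mathbb R^3$ list the proportions of columns in which $x_i$, $x_a$ and $x_{a'}$, respectively, is the middle of the three. Independently for each $i$, draw a label with probability proportional to its weight. The pair $(a,a')$ has weight
$$
\exp\big\{-(1+\|\hat\theta_{iaa'}-\theta^0\|_2^2/\sigma^2)^{1/2}\big\},
$$
and a null label has weight $n^{-10}$. A row with label $(a,a')$ joins class $a$.

2. **Scoring.** Cut each class, in index order, into as many groups of $m+M$ rows as possible. Call the first $m$ rows of a group its references. For each of the other $M$ rows $i$ of the group, put
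$$
V_{ij}=\Phi^{-1}\Big(\frac{1+\#\{\text{references }i':x_{i'j}<x_{ij}\}}{m+2}\Big).
$$

3. **Pooling.** Let $V_{(1)},\dots,V_{(B)}\in\mathbb R^{M\times d}$ be the score matrices of the groups. With $H=I_M-\mathbf 1\mathbf 1^T/M$ and $N=B(M-1)$, define
$$
\tilde S=\frac1N\sum_{b=1}^BV_{(b)}^THV_{(b)},\qquad \tilde\Sigma=\operatorname{corr}(\tilde S).
$$
If this is undefined, put $\tilde\Sigma=I_d$.

The estimator is rank-based, positive semidefinite and computable in polynomial time. We tune it so that
$$
m\to\infty,\qquad m\le n^{2/3},\qquad \nu/m^{4/3}\to\infty\ \text{ in probability}. \tag{2.2}
$$
The single choice $m=\lfloor n^{2/3}\rfloor$ works whenever $L_n=o(n^{1/9})$, and so for all the examples above. Some choice works if and only if $\nu\to\infty$ in probability.

## 3. Equivalence under spectral norm

In this section $n/\Lambda\le d\le\Lambda n$. The first theorem reduces first-order spectral questions about $\tilde\Sigma$ to the Gaussian case. It allows $\Sigma$ to be singular.

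**Theorem 3.1.** *Suppose that $\|\Sigma\|_2\le\Lambda$ and (2.2) holds. Then $N/n\to1$ in probability. On an enlarged probability space there is a matrix $S^*$ such that, given $N$, the matrix $NS^*$ is Wishart with scale $\Sigma$ and $N$ degrees of freedom, and*
$$
\|\tilde\Sigma-S^*\|_2=o_P(1).
$$

**Corollary 3.2.** *Suppose in addition that $d/n\to y$. The following limits hold in probability.*

*(a) If $\Sigma=I_d$, the spectral distribution of $\tilde\Sigma$ tends to the Marchenko–Pastur law, and $\|\tilde\Sigma-I_d\|_2\to2\sqrt y+y$.*

*(b) Suppose that $\|\Sigma-I_d-\vartheta vv^T\|_2\to0$ for unit vectors $v$ and a fixed $\vartheta>\sqrt y$. Then the leading eigenvalue $\tilde\lambda$ and unit eigenvector $\tilde v$ of $\tilde\Sigma$ satisfy*
$$
\tilde\lambda\to(1+\vartheta)\Big(1+\frac y\vartheta\Big),\qquad (\tilde v^Tv)^2\to\frac{1-y/\vartheta^2}{1+y/\vartheta}.
$$

We next show that the requirement on the radial law cannot be weakened by any other use of the ranks.

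**Definition 3.3.** Fix a sequence of laws for $\xi$. An estimator has *Wishart efficiency* $\alpha>0$ if the following holds for every sequence of correlation matrices with $\|\Sigma\|_2\le\Lambda$. The estimator can be coupled with some $(N,S^*)$ so that $N/n\to\alpha$ in probability, $NS^*$ given $N$ is Wishart with scale $\Sigma$ and $N$ degrees of freedom, and the estimator is within $o_P(1)$ of $S^*$ in spectral norm.

The estimator in this definition may use the law of $\xi$, and the coupling is arbitrary.

**Theorem 3.4.** *(a) A rank-based estimator of Wishart efficiency $1$ exists if and only if $\nu\to\infty$ in probability.*

*(b) If $\log\xi$ is uniform on $[0,n^3]$, no rank-based estimator has Wishart efficiency greater than $4/\pi^2$.*

**Remark 3.5.** By part (a), nothing is lost when $\log\xi-t_n=o_P(n)$. Something is lost when $\log\xi$ is uniform on $[0,n]$. Thus the radii must spread over a range exponential in $n$ before they cost anything.

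## 4. Equivalence under restricted spectral norm

When the oracle is consistent, an $o_P(1)$ comparison says little. The difference must be smaller than the oracle's own error, whose order under the restricted spectral norm is $\sqrt{s\log(ed/s)/n}$. Let
$$
\hat S=\frac1n\sum_{i=1}^nZ_iZ_i^T,\qquad \hat R=\operatorname{corr}(\hat S).
$$

**Theorem 4.1.** *Suppose that $\|\Sigma\|_2\le\Lambda$ and that (2.2) holds with $m=\lfloor n^{2/3}\rfloor$. Let $1\le s\le d$, and assume*
$$
n^{6/7}\le d\le\exp(n^{1/4}),\qquad s\log(ed/s)\le n/\log^8n.
$$
*Then*
$$
\|\tilde\Sigma-\hat R\|_{2,s}=o_P\Big(\sqrt{\frac{s\log(ed/s)}n}\Big).
$$

The estimator does not depend on $s$, and no sign sub-Gaussian condition is assumed. The case $s=2$ gives the element-wise supremum norm. The case $s=d$ gives the full spectral norm for $n^{6/7}\le d\le n/\log^8n$.

## 5. Technical proofs

### 5.1. Supporting lemmas

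In this subsection $\|\Sigma\|_2\le\Lambda$, $d\ge n^{6/7}$, (2.2) holds, and $n$ is large. Then $q\ge d/\Lambda\ge m$, and
$$
\tau^2:=\frac{\log^3n}{d\delta^2}\le n^{-0.52}.
$$
The density $f$ of $W_{ij}$ is proportional to $(1-x^2/q)_+^{(q-3)/2}$. Consequently
$$
f(x)\le C\varphi(x),\qquad |f'(x)|\le C|x|\varphi(x). \tag{5.1}
$$
Its total variation distance from $\varphi$ is at most $C/q$ [9].

**Lemma 5.1.** *Let $W$ have independent rows distributed as $W_1$, and let $Y_j$ be a function of $W_{*j}$. Then for all real $t$,*
$$
\log\mathbb Ee^{t\sum_jY_j}\le\frac1{2\Lambda}\sum_j\log\mathbb Ee^{2\Lambda tY_j}.
$$

*Proof.* The inequality of Barthe, Cordero-Erausquin and Maurey [5] states the following. If unit vectors $A_j$ and weights $c_j>0$ satisfy $\sum_jc_jA_jA_j^T\preceq I$, then for functions $g_j\ge0$,
$$
\mathbb E\prod_jg_j(A_j^TU)^{c_j/2}\le\prod_j\{\mathbb Eg_j(A_j^TU)\}^{c_j/2}.
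$$
Apply this to the rows $A_j$ of $A$ with $c_j=1/\Lambda$, integrating one row of $W$ at a time. ∎

Hence the Hoeffding and Bernstein inequalities hold for sums over columns as if the columns were independent, up to constants. Centering and letting $t\to0$ also gives $\operatorname{Var}\sum_jY_j\le2\Lambda\sum_j\operatorname{Var}Y_j$ for subexponential $Y_j$.

**Lemma 5.2.** *With probability tending to one, $|\log(\xi_i/\xi_a)|\le C\delta$ for every class $a$ and every row $i$ in it. Moreover, $N/n\to1$ in probability.*

*Proof.* Condition on the radii. By Lemma 5.1 and the total variation bound, with probability tending to one every $\hat\theta_{iaa'}$ is within $C\sqrt{\log n/d}=o(\delta)$ of the corresponding $\theta$ in (2.1). We work on this event. If $\varrho$ is the largest absolute log-ratio of the three radii, (2.1) gives
$$
c\min(\varrho,1)\le\|\theta-\theta^0\|_2\le C\varrho .
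$$
A pair with $\|\hat\theta_{iaa'}-\theta^0\|_2\ge2\delta$ has weight at most $n^{-20}$, so it is drawn with probability at most $n^{-10}$. A union bound proves the first claim.

Let $c_0$ be small, and suppose that two anchors have log-radii within $c_0\delta$ of $\log\xi_i$. Their pair has weight at least $n^{-5}/e$, so row $i$ receives the null label with probability at most $en^{-5}$. Given $\xi_i=\xi$, the number of such anchors is binomial with mean $k\nu(c_0\delta)/n$. This mean tends to infinity in probability by Lemma A.2 and (2.2). Thus $o_P(n)$ labels are null.

Anchors and incomplete groups account for at most $k(1+m+M)=o(n)$ rows. Finally, $(M-1)/(m+M)\to1$. ∎

Let $\mathcal G$ be generated by the anchors, all radii and all labels. It determines the groups. From now on we work on the $\mathcal G$-measurable event in Lemma 5.2.

The labels depend on the directions $U_i$, so conditioning on $\mathcal G$ distorts their law. Write $\mathbb P_0$ for the law under which $\mathcal G$ is frozen and the $U_i$, $i>k$, are independent and uniform.

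**Lemma 5.3.** *Given $\mathcal G$, the $U_i$ with $i>k$ are independent. Their densities $w_i$ relative to the uniform law satisfy*
$$
\|w_i-1\|_{L^4(\mathbb P_0)}\le C\tau,\qquad \|\mathbb E(W_iW_i^T\mid\mathcal G)-\Sigma\|_2\le C\tau^2 .
$$
*Any event $\mathcal A$ that, given $\mathcal G$, involves only $l$ of these rows satisfies*
$$
\mathbb P(\mathcal A\mid\mathcal G)\le e^{Cl\tau^2}\,\mathbb P_0(\mathcal A)^{1/2}. \tag{5.2}
$$

*Proof.* Given the anchors, the other rows and their labels are independent across $i$. By Bayes' formula, $w_i$ is proportional to the probability $\ell(\hat\theta)$ of the realized label, where $\hat\theta=(\hat\theta_{iaa'})_{a<a'}$. Put
$$
\Delta=\hat\theta-\mathbb E_0\hat\theta,\qquad T=\max_{a<a'}\|\Delta_{aa'}\|_2/\sigma,\qquad \Psi=\log\ell(\hat\theta)-\log\ell(\mathbb E_0\hat\theta).
$$
Each coordinate of $\hat\theta$ has the form $d^{-1}\sum_jg_j(W_{ij})$ with $0\le g_j\le1$. Lemma 5.1 therefore gives $\|T\|_{\psi_2}\le C\tau$ under $\mathbb P_0$.

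Along the segment from $\mathbb E_0\hat\theta$ to $\hat\theta$, each log-weight has first derivative bounded by $T$ and second derivative bounded by $T^2$. Differentiating $\log\ell$ twice gives
$$
|\Psi|\le2T,\qquad |\Psi-\Psi_1|\le CT^2,
$$
where $\Psi_1$ is linear in $\Delta$ with coefficients of total absolute value at most $C/\sigma$. Since $w_i=e^\Psi/\mathbb E_0e^\Psi$ and $\mathbb E_0\Psi_1=0$, we obtain the $L^4$ bound and
$$
\|w_i-1-\Psi_1\|_{L^2(\mathbb P_0)}\le C\tau^2 .
$$

By Cauchy–Schwarz, this remainder changes the second moment matrix of $W_i$ by at most $C\tau^2$ in norm. To treat $\Psi_1$, note that $\mathbb E_0\{g_j(W_{ij})(qU_iU_i^T-I)\}$ has trace zero and is invariant under rotations fixing $A_j$. It therefore equals $b_j(A_jA_j^T-I/q)$, with $|b_j|\le C$. The average of these matrices over $j$ has norm at most $C(\Lambda/d+1/q)\le C/d$. So $\Psi_1$ contributes at most $C/(\sigma d)\le C\tau^2$.

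Finally, (5.2) follows from Cauchy–Schwarz and $\mathbb E_0w_i^2\le1+C\tau^2$. ∎

Within each group, divide the radii by the geometric mean of the reference radii, and call the results $\eta_i$. They lie in $[1/\eta_+,\eta_+]$, where $\eta_+=e^{C\delta}$. For a scored row $i$ of group $b$,
$$
V_{ij}=h_{bj}(\eta_iW_{ij}),\qquad h_{bj}(x)=\Phi^{-1}\Big(\frac{1+\sum_{i'}1\{\eta_{i'}W_{i'j}<x\}}{m+2}\Big),
$$
where $i'$ ranges over the references. Note that $|h_{bj}|\le C\sqrt{\log m}$. Define
$$
\omega_{bj}^2=\int\{h_{bj}(x)-x\}^2(1+x^2)\varphi(x/\eta_+)\,dx,\qquad \kappa^2=\frac{\log^3m}m .
$$
With the references fixed, write the linear regression of $V_{ij}$ on $W_{ij}$ under $\mathbb P_0$ as
$$
V_{ij}=\mu_{ij}+\beta_{ij}W_{ij}+e_{ij}.
$$

**Lemma 5.4.** *Under $\mathbb P_0$, $\|\omega_{bj}\|_{\psi_2}\le C\kappa$. With the references fixed, any scored rows $i,i''$ of group $b$ satisfy*
$$
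\mu_{ij}^2+(\beta_{ij}-\eta_i)^2+\mathbb E_0e_{ij}^2\le C\omega_{bj}^2,\qquad |\mu_{ij}-\mu_{i''j}|\le C\delta\omega_{bj}. \tag{5.3}
$$

*Proof.* By symmetry consider $x\le0$, and put $u=\Phi(x)$. The logarithms of the reference $\eta_{i'}$ sum to zero. A second-order Taylor expansion in these logarithms gives
$$
\Big|\frac1m\sum_{i'}\mathbb P_0(\eta_{i'}W_{i'j}<x)-u\Big|\le C\delta^2(1+|x|^3)\varphi(x/\eta_+)+\frac Cq\le C\Big(\sqrt{\frac um}+\frac1m\Big).
$$
Bernstein's inequality then yields, for $p\ge1$,
$$
\|\Phi(h_{bj}(x))-u\|_{L^{2p}}\le C\big(\sqrt{pu/m}+p/m\big).
$$
When $|u'-u|\le u/2$, we have $|\Phi^{-1}(u')-x|\le C|u'-u|/u$. Otherwise we use the bound on $|h_{bj}|$. Together these give
$$
\|h_{bj}(x)-x\|_{L^{2p}}^2\le C(x^2+\log m)\min\{1,p/(mu)\}.
$$
Integrate using Minkowski's inequality. On $x^2\le8\log m$ we have $\varphi(x/\eta_+)\le C\varphi(x)$, and the remaining region contributes at most $C/m$. Hence
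$$
\|\omega_{bj}^2\|_{L^p}\le C\log^2m\int_0^1\min\{1,p/(mu)\}\,du+C/m\le Cp\kappa^2,
$$
which is the first claim.

By (5.1), the density of $\eta W_{ij}$ and its derivative in $\eta$ are bounded in absolute value by $C(1+x^2)\varphi(x/\eta_+)$ for $\eta\in[1/\eta_+,\eta_+]$. The first expression in (5.3) equals $\mathbb E_0(V_{ij}-\eta_iW_{ij})^2$, so it is at most $C\omega_{bj}^2$. For the second, differentiate $\mathbb E_0\{h_{bj}(\eta W_{ij})-\eta W_{ij}\}$ in $\eta$ through the density and apply Cauchy–Schwarz. ∎

### 5.2. Proofs of Theorem 3.1 and Corollary 3.2

Let $V,W,Z,\mu$ be the $BM\times d$ matrices formed from the scored rows. Put $\mathbf H=I_B\otimes H$ and $F=V-\mu-W$. Fix $\varepsilon\in(0,1)$. We first show that, for large $n$,
$$
\mathbb P_0\big(\|\mathbf H\mu\|_2+\|F\|_2>C\varepsilon\sqrt n\big)\le\exp(-n^{0.9}). \tag{5.4}
$$
Below, $u\in\mathbb R^{BM}$ and $v\in\mathbb R^d$ have norm at most one. We write $u_b$, $\mu_{(b)j}$ and $F_{(b)j}$ for the parts of $u$, $\mu_{*j}$ and $F_{*j}$ in group $b$.

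*The matrix $\mathbf H\mu$.* The variable $u_b^TH\mu_{(b)j}$ is an odd function of column $j$ of the references, so it is centered. By (5.3) it is bounded by $C\|u_b\|_2\sqrt M\delta\omega_{bj}$. Independence of the groups and Lemmas 5.1 and 5.4 give
$$
\|u^T\mathbf H\mu v\|_{\psi_2}\le C\sqrt M\delta\kappa\to0.
$$
A union bound over nets gives $\|\mathbf H\mu\|_2\le\varepsilon\sqrt n$ outside probability $e^{-n}$.

*The matrix $F$.* Given the references, the rows of $F$ are independent and centered. The entry $F_{ij}$ has variance at most $C(\omega_{bj}^2+\delta^2)$ and $\psi_2$ norm at most $C\sqrt{\log n}$. Averaging over the references gives
$$
\operatorname{Var}_0(u_b^TF_{(b)j})\le\varepsilon^2\|u_b\|_2^2,\qquad \|u_b^TF_{(b)j}\|_{\psi_2}\le C\|u_b\|_2\sqrt{\log n}. \tag{5.5}
$$
Split $u=u'+u''$, where $u'$ keeps the entries exceeding $n^{-0.45}$ in absolute value, and split $v$ likewise. Then
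$$
|u^TFv|\le\|F^Tu'\|_2+\|Fv'\|_2+|u''^TFv''|.
$$
The vectors $u'$ and $v'$ have at most $n^{0.9}$ nonzero entries. Such vectors admit nets of logarithmic size at most $p/2$, where $p=Cn^{0.9}\log n$.

For fixed $u'$, the quantity $\|F^Tu'\|_2^2$ is a sum over columns. Its terms have mean at most $\varepsilon^2$ and $\psi_1$ norm at most $C\log n$. By Lemma 5.1, outside probability $e^{-p}$ it is at most
$$
\varepsilon^2d+C(\sqrt{dp}+p)\log n\le C\varepsilon^2n .
$$

For the second term, Bernstein's inequality over groups gives, outside probability $\exp(-2n^{0.9})$,
$$
M\max_j\sum_b\omega_{bj}^2\le CM\kappa^2(B+n^{0.9})=o(n).
$$
Condition on references with this property. For fixed $v'$, the quantity $\|Fv'\|_2^2$ is a sum over independent rows. By Lemma 5.1, its mean is $o(n)$ and its terms have $\psi_1$ norm at most $C\log n$. It is therefore at most $\varepsilon^2n$ outside probability $e^{-p}$.

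For the third term, $M\le n^{0.7}$ implies $|v_j''|\,\|u_b''\|_2\le n^{-0.55}$. From (5.5), Lemma A.1 and Lemma 5.1,
$$
\log\mathbb E_0\exp(tu''^TFv'')\le C\varepsilon^2t^2\qquad\text{for }|t|\le n^{0.54}.
$$
Taking $t=\sqrt n/\varepsilon$ gives $\mathbb P_0(u''^TFv''>x\varepsilon\sqrt n)\le e^{(C-x)n}$. The vectors $u''$ and $v''$ range over symmetric convex bodies. In their own norms these have $1/4$-nets of sizes at most $9^n$ and $9^d$. A large constant $x$ completes the proof of (5.4).

*Passing to the actual law.* Since $n\tau^2\le n^{0.48}$, (5.2) and (5.4) give
$$
\|\mathbf H(V-W)\|_2=o_P(\sqrt n).
$$
Also $\|W-Z\|_2\le\max_i|\chi_i^{-1}-1|\,\|Z\|_2=o_P(\sqrt n)$.

The rows of $Z$ are not exactly Gaussian given $\mathcal G$, so we make one more adjustment. Given $\mathcal G$, the vector $G_i=\chi_i\sqrt qU_i$ has relative entropy at most $\log\mathbb E_0w_i^2\le C\tau^2$ from $N_q(0,I)$. Talagrand's inequality [17] bounds the squared quadratic transportation distance to the standard Gaussian by twice the relative entropy. So there are vectors $G_i'$, independent and standard Gaussian given $\mathcal G$, with
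$$
\mathbb E(\|G_i-G_i'\|_2^2\mid\mathcal G)\le C\tau^2 .
$$
Let $Z'$ have rows $AG_i'$. Then $\|Z-Z'\|_F=o_P(\sqrt n)$.

The projection $\mathbf H$ has rank $N$. Hence $S^*=Z'^T\mathbf HZ'/N$ has the required conditional law, and $\|\tilde S-S^*\|_2=o_P(1)$. We have $\|S^*\|_2=O_P(1)$, and the diagonal of $S^*$ tends uniformly to one. Therefore $\|\tilde\Sigma-\tilde S\|_2=o_P(1)$, which proves Theorem 3.1.

For Corollary 3.2, condition on $N$ and apply the Gaussian results [2, 6, 16] to $S^*$. In part (b), replacing $\Sigma$ by $I_d+\vartheta vv^T$ changes $S^*$ by $o_P(1)$ in the natural coupling. Weyl's inequality and the Davis–Kahan theorem transfer the limits to $\tilde\Sigma$. ∎

### 5.3. Proof of Theorem 3.4

Sufficiency in (a) is Theorem 3.1 with $m$ growing slowly enough. For the remaining claims, take a rank-based estimator of efficiency $\alpha$, which we may assume symmetric. Constants may now depend on $\alpha$. Fix $t\in(0,1/6)$ and take $n$ large given $t$.

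For symmetric matrices, write
$$
\langle Y,Y'\rangle=\sum_{j<l}Y_{jl}Y'_{jl},\qquad |Y|^2=\langle Y,Y\rangle,\qquad d_2=\binom d2 .
$$
In this proof $Z$ is the full $n\times d$ latent Gaussian matrix.

**Step 1: a prior.** Let $\Xi$ be symmetric with zero diagonal and independent random signs above it. Condition it on $\|\Xi\|_2\le3\sqrt d$, an event of probability tending to one. Put
$$
\Sigma=I_d+\rho\,\Xi,\qquad \rho=t/\sqrt d .
$$
Round $\chi_i$ to the nearest point $\tilde\chi_i$ of a grid of mesh $n^{-5}$ in $[1-n^{-1/4},1+n^{-1/4}]$. In this proof only, put $\eta_i=\xi_i/\tilde\chi_i$.

For (a), let $R$ be the column ranks of $(\eta_iZ_{ij})$. They equal the observed ranks with probability tending to one. Indeed, $\log|W_{ij}|$ has a bounded density, and there are only $O(n^3)$ comparisons.

For (b), let $R=\operatorname{sign}(Z)$. With probability tending to one, all log-radii are more than $\sqrt n$ apart and all $|W_{ij}|$ lie in $[n^{-3},n]$. The observed ranks are then those of $(\xi_iR_{ij})$.

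Let $\mathcal F$ be generated by the radii, the $\tilde\chi_i$, $R$ and the estimator's randomization. In either case, changing the estimator on an event of vanishing probability makes it $\mathcal F$-measurable. Set its diagonal to zero, and replace it by zero if its norm exceeds a large constant. Call the result $K$.

Definition 3.3 holds along every sequence of matrices, and hence uniformly over the prior. Given $N$, a Wishart matrix satisfies
$$
\langle\Xi,S^*\rangle=\rho d_2+O_P(d/\sqrt N),\qquad \mathbb E|S^*|^2=d_2\{\rho^2+(1+\rho^2)/N\}.
$$
Since $\|K\|_2\le C$, it follows that
$$
\mathbb E\langle\Xi,K\rangle=(1+o(1))\rho d_2,\qquad \mathbb E|K|^2\le(1+Ct^2)\frac{d_2}{\alpha n}. \tag{5.6}
$$

**Step 2: the estimator must follow the latent sample.** Define a reference law $\mathbb Q$ under which all components are independent. The matrix $\Xi$ has unconditioned signs, $Z$ has standard normal entries, and the $\tilde\chi_i$ are uniform on the grid. The radii and the randomization keep their laws. The relative entropy of the actual law is
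$$
\mathrm{KL}\le\log2-\frac n2\mathbb E\log\det\Sigma+Cn\log n\le\frac12(1+Ct)\,n\rho^2d_2\le Ct^2n^2. \tag{5.7}
$$
If a matrix $Y$ is a function of the components other than $\Xi$, then $\mathbb E_{\mathbb Q}\exp(\rho\langle\Xi,Y\rangle-\rho^2|Y|^2/2)\le1$. The Donsker–Varadhan inequality gives
$$
\rho\,\mathbb E\langle\Xi,Y\rangle-\frac{\rho^2}2\mathbb E|Y|^2\le\mathrm{KL}.
$$
Let $\Gamma=Z^TZ$. Then $\mathbb E\langle\Xi,\Gamma\rangle=n\rho d_2$ and $\mathbb E|\Gamma|^2\le(1+Ct^2)nd_2$. Take $Y=\Gamma+n\sqrt t\,K$. The terms involving only $\Gamma$ cancel the leading term of (5.7). Dividing by $n\sqrt t\rho^2$ and using (5.6), we get
$$
\mathbb E\langle\Gamma,K\rangle\ge(1-C\sqrt t)\,d_2. \tag{5.8}
$$

**Step 3: resampling.** Under $\mathbb Q(\cdot\mid\mathcal F)$ the columns of $Z$ are independent, and each is a standard Gaussian restricted to a convex cone. By Caffarelli's theorem [8], this law is a $1$-Lipschitz image of a standard Gaussian. It therefore satisfies Talagrand's inequality, has covariance at most the identity, and is sub-Gaussian about its mean with an absolute constant.

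By the chain rule for entropy, we can construct $Z'$ whose conditional law given $\mathcal F$ is $\mathbb Q(Z\in\cdot\mid\mathcal F)$ and which satisfies
$$
\mathbb E\|Z-Z'\|_F^2\le2\,\mathrm{KL}\le Ct^2n^2 .
$$
Put $\Gamma'=Z'^TZ'$. For every symmetric $Y$,
$$
|\langle\Gamma-\Gamma',Y\rangle|\le C\|Y\|_2\,\|Z-Z'\|_F\|Z+Z'\|_F . \tag{5.9}
$$
The product of the last two norms has expectation at most $Ctn^2$.

**Step 4: proof of (b).** Here $\mathbb E(\Gamma'_{jl}\mid\mathcal F)=(2/\pi)(R^TR)_{jl}$ for $j\ne l$. Also $\mathbb E|R^TR|^2\le(1+Ct^2)nd_2$, because $|\mathbb ER_{ij}R_{il}|\le\rho$. Combining (5.6), (5.8), (5.9) and Cauchy–Schwarz gives
$$
1-C\sqrt t\le\frac{2}{\pi\sqrt\alpha}(1+Ct^2).
$$
Letting $t\to0$ proves (b).

**Step 5: efficiency one forces small conditional variances.** Let $\alpha=1$. By (5.6) and (5.8),
$$
\mathbb E|\Gamma-nK|^2\le C\sqrt t\,n^3 .
$$
Put $E=Z'-\mathbb E(Z'\mid\mathcal F)$ and $Y=E^TE$. Let $C_j\preceq I_n$ be the conditional covariance of $Z'_{*j}$. Conditional independence of the columns gives, for $j\ne l$,
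$$
\mathbb E(Y_{jl}\mid\mathcal F)=0,\qquad \mathbb E(\Gamma'_{jl}Y_{jl}\mid\mathcal F)=\mathbb E(Y_{jl}^2\mid\mathcal F)=\operatorname{Tr}(C_jC_l)\le n .
$$
Sub-Gaussianity and nets give $\mathbb P(\|Y\|_2>Cnx\mid\mathcal F)\le e^{-nx}$ for $x\ge1$. So the event $\|Y\|_2>Cn$ contributes $o(1)$ to the expectation of (5.9). Hence
$$
\mathbb E\sum_{j<l}\operatorname{Tr}(C_jC_l)=\mathbb E\langle\Gamma'-\Gamma,Y\rangle+\mathbb E\langle\Gamma-nK,Y\rangle\le Ct^{1/4}n^3 .
$$
Since $2\sum_{j<l}\operatorname{Tr}(C_jC_l)\ge n^{-1}(\sum_j\operatorname{Tr}C_j)^2-nd$, we conclude that
$$
\mathbb E\sum_j\operatorname{Tr}C_j\le Ct^{1/8}n^2. \tag{5.10}
$$

**Step 6: isolated radii force large conditional variances.** Suppose that $\nu$ does not tend to infinity in probability. Along a subsequence it stays bounded with probability bounded away from zero. Let $I$ be the set of rows whose radius has no other radius within a factor $e$. Then
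$$
\mathbb E|I|=n\,\mathbb E(1-\nu/n)^{n-1}\ge2c_1n,\qquad\text{so}\qquad \mathbb P(|I|\ge c_1n)\ge c_1 .
$$
The constants $c_1,\dots,c_4>0$ in this step do not depend on $t$. For every value of the $\tilde\chi_i$, the intervals $(\eta_i,2\eta_i)$, $i\in I$, are disjoint.

Put $c_2=c_1/12$. For $z\in\mathbb R^n$, call $i\in I$ *free* if $[z_i-c_2,z_i+c_2]$ lies in $(1,2)$ and contains none of the points $\eta_{i'}z_{i'}/\eta_i$, $i'\ne i$. Let $\phi(z)$ be the number of free rows.

Given $\mathcal F$ and the other entries of its column, $Z'_{ij}$ is a standard normal restricted to an interval. If $i$ is free, its conditional density is at least $\varphi(2)$ on an interval of length $2c_2$. Its conditional variance is then at least some $c_3>0$. Therefore
$$
\operatorname{Tr}C_j\ge c_3\,\mathbb E\{\phi(Z'_{*j})\mid\mathcal F\}.
$$

Fix the radii and the $\tilde\chi_i$, with $|I|\ge c_1n$, and let $z$ be standard Gaussian. By counting, at least $c_1n/2$ indices $i\in I$ have at most $2/c_1$ of the points $\eta_{i'}z_{i'}$, $i'\neq i$, in their interval. For each $i$ this event is independent of $z_i$. On it, the values of $z_i$ that make $i$ free form a subset of $(1,2)$ of length at least $1/2$. Thus $\mathbb E\phi(z)\ge c_4n$.

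Changing one coordinate changes $\phi$ by at most $3$. By McDiarmid's inequality, under $\mathbb Q$ and given the radii and the $\tilde\chi_i$, the sum $\sum_j\phi(Z_{*j})$ is sub-Gaussian about its conditional mean with variance proxy $Cnd$. The joint law of the radii, the $\tilde\chi_i$ and $Z'$ has relative entropy at most $\mathrm{KL}$ from $\mathbb Q$. The Donsker–Varadhan inequality now gives
$$
\mathbb E\sum_j\operatorname{Tr}C_j\ge c_3\big(c_1c_4nd-Ctn^2\big).
$$
For small $t$ this contradicts (5.10), which proves (a). ∎

### 5.4. Proof of Theorem 4.1

We return to the notation of Section 5.1. Put $p=s\log(ed/s)$ and $r=\sqrt{p/n}$, and note that $p\ge\log d\ge c\log n$. For symmetric matrices, write $Q\equiv Q'$ if $\|Q-Q'\|_{2,s}=o_P(r)$. Up to a factor two, this norm is the maximum of the absolute quadratic form over a net of $e^{Cp}$ unit vectors $v$ with at most $s$ nonzero entries.

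**Step 1: the references.** By Lemmas 5.1 and 5.4, for each group $b$ and set $J$ of columns,
$$
\mathbb P_0\Big\{\sum_{j\in J}\omega_{bj}^2>C\kappa^2(|J|+x)\Big\}\le e^{-x}.
$$
Apply (5.2) to the $m$ references and take a union bound. With probability tending to one, for all $b$, all $j$ and all $|J|\le s$,
$$
\omega_{bj}^2\le\bar\omega^2:=C\Big(\frac{\log d}m+\tau^2\Big)\log^3n,\qquad \delta^2\sum_{j\in J}\omega_{bj}^2\le\zeta^2:=C\delta^2\Big(\frac pm+\tau^2\Big)\log^3n .
$$
We have $\delta^2/m\le C/n$, $\tau^2\le n^{-0.52}$, $\log d\le n^{1/4}$ and $r\le\log^{-4}n$. Therefore
$$
\bar\omega^2+\zeta^2+\frac{p\log^2n}n=o(r). \tag{5.11}
$$
Until Step 4 we condition on $\mathcal G$ and on such references, with $n_1:=BM\ge n/2$. The scored rows remain independent, with densities $w_i$.

**Step 2: the bias.** Let $D_i=\operatorname{diag}(\beta_{i1},\dots,\beta_{id})$ and
$$
V_i^0=V_i-\mu_i=D_iW_i+e_i .
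$$
Let $\bar V_i=V_i-\mu_{i_0}$, where $i_0$ is the first scored row in the group of $i$. Replacing $V_i$ by $\bar V_i$ leaves $\tilde S$ unchanged. By (5.3), $v^T(\bar V_i-V_i^0)$ is a constant of absolute value at most $C\zeta$.

Under $\mathbb P_0$, Lemma 5.1 gives
$$
\|v^TV_i^0\|_{\psi_2}\le C\sqrt{\log n},\qquad \|v^TD_iW_i\|_{\psi_2}\le C,\qquad \mathbb E_0(v^Te_i)^2\le C\bar\omega^2 .
$$
By (5.2), the two $\psi_2$ bounds persist under the actual conditional law.

Ellipticity gives $\mathbb E_0(W_{il}\mid W_{ij})=\Sigma_{jl}W_{ij}$, and so $\mathbb E_0e_iW_i^T=0$. This is why the bias is quadratic in $\bar\omega$. By Hölder's inequality and Lemma 5.3,
$$
\big|\mathbb E\{(v^Te_i)(v^Te_i+2v^TD_iW_i)\}\big|\le C\bar\omega^2+C\tau\bar\omega\sqrt{\log n}\le C\bar\omega^2 .
$$
The same lemma gives $|\mathbb Ev^TV_i^0|\le C\tau$ and $\mathbb E(v^TD_iW_i)^2=v^TD_i\Sigma D_iv+O(\tau^2)$. Consequently
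$$
\big|\mathbb E(v^T\bar V_i)^2-v^TD_i\Sigma D_iv\big|+(\mathbb Ev^T\bar V_i)^2\le C(\bar\omega^2+\zeta^2). \tag{5.12}
$$

The average of $D_i\Sigma D_i$ over the scored rows is the Hadamard product $\Sigma\circ\Omega$, where $\Omega$ is the Gram matrix of the vectors $\beta_{*j}/\sqrt{n_1}$. By (5.3), each of these is within $C\bar\omega$ of the common vector $(\eta_i)/\sqrt{n_1}$. Projecting onto that direction gives
$$
\Omega=gg^T+\Omega',\qquad \max_j|g_j-1|=o(1),
$$
where $\Omega'$ is positive semidefinite with diagonal entries at most $C\bar\omega^2$. Schur's inequality gives $\|\Sigma\circ\Omega'\|_2\le C\bar\omega^2$. With $D=\operatorname{diag}(g)$, (5.11) and (5.12) yield
$$
\frac1{n_1}\sum_i\mathbb E\bar V_i\bar V_i^T\equiv D\Sigma D. \tag{5.13}
$$

**Step 3: the fluctuations.** Under $\mathbb P_0$, the $L^2$ norm of $v^T(V_i^0-Z_i)$ is at most $C(\delta+\bar\omega+q^{-1/2})\le n^{-c}$. So $Y_i^0=(v^TV_i^0)^2-(v^TZ_i)^2$ satisfies $\mathbb E_0|Y_i^0|\le Cn^{-c}$ and $\|Y_i^0\|_{\psi_1}\le C\log n$. Two applications of Cauchy–Schwarz give
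$$
\mathbb E(Y_i^0)^2\le C\big(\mathbb E_0|Y_i^0|\ \mathbb E_0|Y_i^0|^7\big)^{1/4}=o(1).
$$
As $\zeta\to0$, the variable $Y_i=(v^T\bar V_i)^2-(v^TZ_i)^2$ has variance $o(1)$ and $\psi_1$ norm at most $C\log n$, uniformly in $i$ and $v$.

Fix $\varepsilon\in(0,1)$. By Lemma A.1, with probability tending to one and uniformly over the net,
$$
\Big|\sum_i(Y_i-\mathbb EY_i)\Big|\le C\big(\varepsilon\sqrt{np}+p\log^2n\big).
$$
Together with (5.11), (5.13) and $\|\mathbb EZ_iZ_i^T-\Sigma\|_2\le C\tau^2$, this proves
$$
\frac1{n_1}\sum_i\bar V_i\bar V_i^T\equiv D\Sigma D+\frac1{n_1}\sum_{i\text{ scored}}(Z_iZ_i^T-\Sigma). \tag{5.14}
$$

Centering within groups subtracts $n_1^{-1}\sum_bT_bT_b^T$, where $T_b=M^{-1/2}\sum_{i\in b}\bar V_i$. The variables $v^TT_b$ are independent. By (5.12) their squared means are at most $CM(\bar\omega^2+\zeta^2)$, and their centered $\psi_2$ norms are at most $C\sqrt{\log n}$. With probability tending to one, uniformly over the net,
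$$
\frac1{n_1}\sum_b(v^TT_b)^2\le C\Big(\bar\omega^2+\zeta^2+\frac{(B+p)\log n}n\Big)=o(r).
$$
Hence (5.14) also holds with $S_1:=(N/n_1)\tilde S$ on the left.

**Step 4: the remaining rows and normalization.** Condition now on $\mathcal G$ alone. Apply Lemma 5.3 and Bernstein's inequality to the unscored rows with $i>k$, and treat the anchors unconditionally. With probability tending to one,
$$
\Big\|\sum_{i\text{ unscored}}(Z_iZ_i^T-\Sigma)\Big\|_{2,s}\le C\big(n\tau^2+\sqrt{(n-n_1)p}+p\big).
$$
By Lemma 5.2 this is $o_P(nr)$. Since $\|\hat S-\Sigma\|_{2,s}=O_P(r)$ and $\|D-I_d\|_2=o_P(1)$, we obtain
$$
S_1\equiv D\Sigma D+\hat S-\Sigma,\qquad\text{and then}\qquad D^{-1}S_1D^{-1}\equiv\hat S .
$$
The map $\operatorname{corr}$ is Lipschitz in $\|\cdot\|_{2,s}$ on matrices with bounded $\|\cdot\|_{2,s}$ norm and diagonal entries at least $1/2$. Since $\operatorname{corr}(D^{-1}S_1D^{-1})=\tilde\Sigma$, the theorem follows. ∎

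## 6. Discussions

In high dimensions, unknown margins and an unknown elliptical generator together cost nothing to first order, unless the radii are so dispersed that observations have few neighbors. Dimension is what makes this possible, because many coordinates reveal the relative size of each observation through ranks alone.

The results have three limitations. First, we assume bounded $\|\Sigma\|_2$. With pervasive factors, the middle frequencies need not concentrate, and the matching step would have to change. Secondly, the comparisons are first-order and do not give Tracy–Widom limits. Thirdly, the tuning was chosen to simplify the proofs and discards a slowly vanishing fraction of the data, so we make no claim about moderate sample sizes.

It remains open how much can be retained when the crowding number stays bounded. Theorem 3.4 shows that some loss is then unavoidable for rank-based estimators, but it does not identify the best procedure.

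## Appendix

We record two elementary facts.

**Lemma A.1.** *Suppose that $\mathbb EY=0$, $\mathbb EY^2\le\varepsilon^2$ and $\mathbb Ee^{|Y|/L}\le2$, with $0<\varepsilon\le L$. Then $\log\mathbb Ee^{tY}\le C\varepsilon^2t^2$ for $|t|\le\{4L\log(eL/\varepsilon)\}^{-1}$.*

*Proof.* We have $\mathbb Ee^{tY}\le1+t^2\mathbb EY^2e^{|tY|}$. The event $|tY|\le1$ contributes at most $e\varepsilon^2$ to the last expectation. On its complement,
$$
Y^2e^{|tY|}\le CL^2e^{|Y|/(2L)}\le CL^2e^{|Y|/L}e^{-1/(2L|t|)},
$$
which has expectation at most $C\varepsilon^2$. ∎

**Lemma A.2.** *For $0<u\le1$ and $\varepsilon>0$, $\mathbb P\{\nu(u)\le\varepsilon u\nu\}\le4\varepsilon$. If $\log\xi-t_n=O_P(L_n)$ with $L_n\ge1$, then $n/\nu=O_P(L_n)$.*

*Proof.* Let $P$ be the law of $\log\xi$. Partition the line into intervals $I$ of length $u$, and let $I^+$ be the $1$-neighborhood of $I$. When $\log\xi\in I$, we have $\nu(u)\ge nP(I)$ and $\nu\le nP(I^+)$. The probability in question is therefore at most
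$$
\varepsilon u\sum_IP(I^+)\le\varepsilon u(2/u+2)\le4\varepsilon .
$$

For the second claim, let $T\ge1$ and cover $[t_n-TL_n,t_n+TL_n]$ by at most $3TL_n$ unit intervals. Those of mass below $\varepsilon/(3TL_n)$ have total mass at most $\varepsilon$. On the others, $n/\nu\le3TL_n/\varepsilon$. ∎
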